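# Margin-Free Active Learning of Regular Languages under Persistent Noise with a Near-Optimal Number of Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that answers membership queries can be wrong about a word every time it is asked. Chen, Trivedi and Velasquez (2026) model this by a probabilistic Minimally Adequate Teacher (pMAT) and bound the cost of learning a deterministic finite automaton (DFA) from one. Their bound depends on a statistical margin between states, and many regular languages have no usable margin. We remove this dependence at nearly optimal cost in counterexamples. For every constant noise rate below $1/2$, our polynomial-time algorithm DEFER exactly learns **every** $n$-state DFA over $k$ letters with $\widetilde O(kn)$ equivalence queries and $\widetilde O(kn^2)$ membership queries. The total is within polylogarithmic factors of the classical noiseless bound. All hypotheses are DFAs, and the noise rate may be unknown and state-dependent. We also prove that every learner needs $\Omega(kn\log n)$ equivalence queries, even with unlimited membership queries and shortest counterexamples.

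## 1 Introduction

Automata serve as reward specifications, monitors and safety shields, and it is attractive to learn them by questioning a large language model (LLM). Some of an LLM's errors survive resampling, however, so the learner must check its hypotheses against a trusted simulator or person. We ask how many questions of each kind are needed.

Without noise, $L^\star$ learns a DFA from membership queries (MQs) and equivalence queries (EQs) in polynomial time (Angluin, 1987). Its refinements use at most $n$ EQs and $O(kn^2+n\log L)$ MQs, where $L$ bounds the counterexample length (Rivest & Schapire, 1993; Isberner et al., 2014).

Random persistent noise was introduced by Goldman et al. (1993). Under such noise, Ron & Rubinfeld (1995) learn DFAs approximately with respect to the uniform distribution. For exact learning, Angluin et al. (1997) tolerate malicious errors at a cost polynomial in the size of the set of mislabeled words, which is infinite under random noise. Bshouty & Owshanko (2001) learn DFAs in the model of Angluin & Slonim (1994), where answers are withheld at random but are never wrong.

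The closest work is the CAPAL algorithm of Chen et al. (2026). Their Theorem 1 states
$$\#\mathrm{EQ}=O(n),\qquad \#\mathrm{MQ}=O(kn^2\rho+nL)+O(mkn\rho).$$
Here $\rho$ is the access diameter, and $m=O(\gamma^{-2})$ at fixed confidence. The *noise margin* $\gamma$ measures how often inequivalent states disagree on the suffixes used to compare them. Requiring such a margin excludes many targets (Section 3.2).

Our contributions are as follows.

1. **A margin-free bound.** DEFER learns every DFA with $\widetilde O(kn)$ EQs and $\widetilde O(kn^2)$ MQs (Theorem 1). The parameters $\gamma$ and $\rho$ disappear, and the dependence on $L$ becomes polylogarithmic.
2. **A nearly matching lower bound.** Every learner needs $\Omega(kn\log n)$ EQs (Theorem 2). Our EQ count is therefore optimal up to polylogarithmic factors, and no algorithm achieves $O(n)$ EQs on all targets.
3. **A broader noise model.** Each state may have its own unknown error rate. In particular, false positives and false negatives may occur at different rates.

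Several ingredients are borrowed. Comparing noisy rows and voting over similar prefixes go back to Ron & Rubinfeld (1995), and row comparison is also CAPAL's class query. We use exception tables as in Angluin et al. (1997), binary search on counterexamples as in Rivest & Schapire (1993), and exponential weights in the spirit of Littlestone & Warmuth (1994). Lemma 3 adapts the girth argument for greedy spanners (Althöfer et al., 1993) and its fault-tolerant form (Bodwin & Patel, 2019).

## 2 Preliminaries

**Deterministic finite automata.** The target $\mathcal M$ is a DFA with at most $n$ states over an alphabet $\Sigma$ of size $k$. We write $\mathcal M[w]$ for the state reached by $w$, and $\varepsilon$ for the empty word. Set $f(w)=1$ if $w$ is accepted and $f(w)=-1$ otherwise. We take $\operatorname{sgn}0=1$.

**Queries.** An MQ asks for the label of a word. An EQ submits an explicit DFA $\mathcal H$. Its answer is OK if $\mathcal H=f$, and otherwise a counterexample $x$ with $\mathcal H(x)=-f(x)$. Counterexamples have length at most $L$, where $L\ge1$.

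## 3 Probabilistic MATs

### 3.1 The model

**Definition 3.1 (Persistent pMAT).** Each state $q$ has an error rate $\eta_q\le\eta<1/2$. Independently for each word $w$, the value $g(w)$ is $-f(w)$ with probability $\eta_{\mathcal M[w]}$ and $f(w)$ otherwise. Every MQ on $w$ returns $g(w)$. EQs are answered correctly. Counterexamples may depend arbitrarily on the target, the rates, and all previous queries, answers and coin tosses. They may not depend on values of $g$ that have not been queried.

This is the on-line adversary of Angluin & Slonim (1994). It includes every EQ oracle that looks only at the target and the hypotheses. Equal rates give the noise model used in CAPAL's analysis.

Put $\lambda=1-2\eta$ and $\mu(w)=\mathbb E\,g(w)$. Then $f(w)\mu(w)\ge\lambda$, and $\mu(tv)$ depends only on $\mathcal M[t]$ and $v$.

### 3.2 Why a margin cannot be assumed

Repeating a suffix gives no new information, so a class query needs about $\gamma^{-2}$ *distinct* suffixes. If two states differ on only one suffix, their gap on $m$ distinct suffixes is at most $1/m$, so no suffix budget separates them with high confidence. Every nonempty finite language has such a pair: the rejecting sink and the state reached by a longest accepted word.

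## 4 The DEFER Algorithm

DEFER postpones its class queries. A counterexample exposes conflicting claims about one word. The learner records the claims without deciding which is false, and looks for a statistical test only when one prefix has made many claims.

We describe a *run* that is given $n$, $L$, a failure probability $\delta\in(0,1)$, and a power of two $\lambda\le1-2\eta$. Appendix A.2 removes the need to know $n$, $L$ and $\lambda$. For a sufficiently large absolute constant $C$, set
$$\Lambda=\Big\lceil C\ln\frac{2knL}{\lambda\delta}\Big\rceil,\quad \alpha=\frac{\lambda^2}{512},\quad h=\frac\Lambda\alpha,\quad \tau=\frac{\alpha}{8\Lambda h},\quad B=\frac{16\Lambda}{\tau^2},$$
$$r=2B^2,\qquad K=\frac{32r}{\alpha},\qquad I=32hknK,\qquad R=16IB.$$
For constant $\lambda$, the quantities $h,B,r,K$ are polylogarithmic, and the round budget $R$ is $\widetilde O(kn)$.

> **Algorithm 1: One run of DEFER**
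>
> Start with the single node $\varepsilon$, no tests, empty buffers, and empty $S,W,D,J$. Repeat the following *round*.
>
> 1. While some frontier node is retired or has no eligible node, expand it.
> 2. Submit $\mathcal H$. If the answer is OK, return its minimization.
> 3. Analyze the counterexample, obtaining at most two claims and updating $D$ and $J$.
> 4. File the claims one at a time. If a buffer reaches $B$ claims:
>    - examine it and empty it;
>    - retire its owner with probability $1/(1024hk)$;
>    - drop any remaining claim of this round.
>
> Abort once $|S|=8nK$, or $32n$ tests are stored, or $R$ rounds are complete.

**Nodes.** The learner keeps a prefix-closed set $S$. The *nodes* are the words in $\{\varepsilon\}\cup S\Sigma$, and the *frontier* $F$ consists of the nodes outside $S$. *Expanding* $u\in F$ moves it into $S$ and creates its $k$ children, one after another. We write $t<s$ if $t$ was created before $s$. A growing set $W$ holds the *retired* nodes.

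**Tests and weights.** For a set $T$ of $B$ suffixes, write
$$\langle p,p'\rangle=\frac1B\sum_{v\in T}p_vp'_v,\qquad G_t=(g(tv))_{v\in T},\qquad \mu_t=(\mu(tv))_{v\in T}.$$
A *test* is a pair $(T,p)$ with $p\in[-1,1]^T$. It gives each word $t$ the *score* $\sigma(t)=\langle p,G_t\rangle$. Creating a node or storing a test includes querying the missing scores, so every node has a score on every stored test. Define
$$d(s,t)=\max_{\text{stored tests}}\left\lceil\frac{|\sigma(s)-\sigma(t)|}{2\tau}\right\rceil,$$
with $d=0$ if no test is stored. This is a pseudometric, and it never decreases over time. For nodes $y,s$, put
$$Z(y,s)=\sum_{t<s}(1-\alpha)^{d(y,t)},\qquad \omega_{y,s}(t)=\frac{(1-\alpha)^{d(y,t)}}{Z(y,s)}\quad(t<s).$$

The *estimate* $a(s,v)$ is the average of $g(tv)$ over $2\Lambda/\alpha^2$ independent draws $t\sim\omega_{s,s}$. It is computed when first needed and cached until the next test is stored.

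**Closedness.** A node $s$ is *eligible* for $u\in F$ if
$$s<u,\qquad s\notin W,\qquad d(u,s)\le1,\qquad Z(s,s)\ge K.$$
Let $\pi(u)$ be the youngest eligible node, which may itself be in $F$. Eligibility, once lost, is never regained. Hence $\pi(u)$ can only move to older nodes.

**Hypothesis construction.** Each word $z\notin S$ factors uniquely as $uv$ with $u\in F$. Define $\operatorname{next}(z)=\pi(u)v$. The learner keeps a finite table $D$ of labeled words and a finite set $J$ of node–suffix pairs. A word $z$ is a *stop word* if one of the following rules applies, and the first applicable rule gives its label.

1. If $z\in\operatorname{dom}D$, its label is $D(z)$.
2. If $z\in S$, its label is $-1$.
3. If $z=uv$ with $u\in F$ and $(\pi(u),v)\in J$, its label is $\operatorname{sgn}a(\pi(u),v)$.

Let $\mathcal H(x)$ be the label of the first stop word among $x,\operatorname{next}(x),\operatorname{next}^2(x),\dots$. Lemma 1 constructs a DFA for $\mathcal H$.

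**Counterexample analysis.** Let $x=z_0,\dots,z_m$ be this sequence for a counterexample, ending at its first stop word. Whenever $z_i\notin S$, write $z_i=u_iv_i$ with $u_i\in F$, and let $s_i=\pi(u_i)$. Define
$$b_0=f(x),\qquad b_{i+1}=\operatorname{sgn}a(s_i,v_i)\quad(0\le i<m),\qquad b_{m+1}=\mathcal H(x).$$
Since $b_0\ne b_{m+1}$, binary search finds $i$ with $b_i\ne b_{i+1}$. We say that the round *selects* $z_i$.

A *claim* $(y,v,a)$ asserts that $f(yv)=\operatorname{sgn}a$. Its *owner* is $y$. The learner does the following, in order.

- If $z_i\notin S\cup\operatorname{dom}D$, it makes the *source claim* $(u_i,v_i,a(s_i,v_i))$. This asserts $f(z_i)=b_{i+1}$.
- If $i>0$, it makes the *target claim* $(s_{i-1},v_{i-1},a(s_{i-1},v_{i-1}))$. This asserts $f(z_i)=b_i$. It also adds $(s_{i-1},v_{i-1})$ to $J$.
- It sets $D(z_i)=b_i$, overwriting any earlier value.

No node uses the same suffix twice in the same role. A source claim concerns a word new to $D$. A target claim concerns a pair new to $J$, because $z_{i-1}$ was not a stop word.

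**Deferred class queries.** The *cutoff* $s$ of an owner $y$ is $\pi(y)$ in the source role and $y$ in the target role. In both cases the claim carries the estimate $a(s,v)$, and
$$d(y,s)\le1,\qquad Z(y,s)\ge(1-\alpha)Z(s,s)\ge K/2.\tag{1}$$
The claim is filed in a *buffer* indexed by its owner, its role, and the *level* $\lfloor\log_{1/(1-\alpha)}Z(y,s)\rfloor$.

A full buffer holds a set $T$ of $B$ distinct suffixes and a vector $a\in[-1,1]^T$ of estimates. Let $y$ be its owner and $s$ the current cutoff. To *examine* the buffer:

1. Sample each node $t<s$ independently with probability $K\omega_{y,s}(t)/2$, which is at most $1$ by (1). If the sample has more than $K$ nodes, replace it by the empty set.
2. Let $U$ consist of the sampled or retired nodes $t$ with $d(y,t)\le h$. Query $G_t$ for all $t\in U$.
3. For each $t_0\in U$, consider the test $(T,(G_{t_0}-a)/2)$. It *passes* if $U$ has subsets $A,A'$ of size $2r$ such that every score in $A$ exceeds every score in $A'$ by at least $\alpha$. Store the first test that passes, if any.

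**Theorem 1 (Query complexity).** *Given only $\Sigma$, $\delta$ and a persistent pMAT for a DFA with at most $n$ states, DEFER returns the minimal DFA of the target language with probability at least $1-\delta$, using*
$$\#\mathrm{EQ}=\widetilde O\big(kn\,\lambda^{-O(1)}\big),\qquad \#\mathrm{MQ}=\widetilde O\big(kn^2\lambda^{-O(1)}\big)$$
*and time polynomial in $k,n,L,1/\lambda,\log(1/\delta)$. Here $\lambda=1-2\eta$, and $\widetilde O$ hides a fixed power of $\log(2knL/(\lambda\delta))$. Every hypothesis is a DFA, and an incorrect DFA is never returned.*

The proof is in Appendix A. In outline, the number of false claims grows at about half the number of rounds. A buffer with many false claims yields a stored test, unless its owner is *weak*. Random retirement limits the number of buffers with weak owners, and a girth argument limits the number of stored tests to $O(n)$.

## 5 A Lower Bound on Equivalence Queries

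In this section a learner's final output counts as a submitted hypothesis.

**Theorem 2.** *Let $k\ge2$, $n\ge4$, $0<\eta<1/2$, and $N=(k-1)\lfloor n/2\rfloor\lfloor\log_2(n/2)\rfloor$. Suppose all error rates equal $\eta$ and counterexamples are least in length-lexicographic order. For every randomized learner, even with unlimited MQs and arbitrary hypotheses, some target with at most $n$ states has the following property. The probability of submitting a correct hypothesis after at most $\eta N/2$ counterexamples is at most $e^{-\eta N/8}$.*

*Proof.* We use a shattered set whose size has the order of the VC dimension of DFAs (Ishigami & Tani, 1993). Fix a letter $\mathtt a$, let $j=\lfloor\log_2(n/2)\rfloor$, and put
$$X=\{\mathtt a^i\,c\,\mathtt a^l:\ 0\le i<\lfloor n/2\rfloor,\ c\in\Sigma\setminus\{\mathtt a\},\ 0\le l<j\}.$$
Then $|X|=N$. Every subset of $X$ has a DFA with at most $n$ states. It uses a chain of $\lfloor n/2\rfloor$ states to read $\mathtt a^i$, and one state for each of the $2^j\le n/2$ subsets of $\{\varepsilon,\mathtt a,\dots,\mathtt a^{j-1}\}$.

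Choose the target uniformly among the subsets of $X$, and condition on all of $g$ and on the learner's coins. The labels $f(w)$ for $w\in X$ are then independent, and each takes either value with probability at least $\eta$.

List $X$ in length-lexicographic order as $w_1,\dots,w_N$. Let $\mathcal H_i$ be the first hypothesis that is correct on all words preceding $w_i$. Every counterexample returned before $\mathcal H_i$ precedes $w_i$. So $f(w_1),\dots,f(w_{i-1})$ determine whether $\mathcal H_i$ exists and what it is.

Let $Y_i$ indicate that $\mathcal H_i$ does not exist or is wrong on $w_i$. Given the earlier labels, $Y_i=1$ with probability at least $\eta$. Hence $\sum_iY_i$ stochastically dominates a $\operatorname{Binomial}(N,\eta)$ variable.

If the learner ever submits a correct hypothesis, every $\mathcal H_i$ exists, and each $w_i$ with $Y_i=1$ has already been returned as a counterexample. Chernoff's bound gives $\Pr[\sum_iY_i\le\eta N/2]\le e^{-\eta N/8}$. Averaging yields a fixed target. ∎

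Thus the $O(n)$ bound of Chen et al. (2026) can hold only for restricted targets, such as those with a margin. For constant $\eta$, Theorem 2 cannot be improved beyond a constant factor. The halving algorithm (Littlestone, 1988), run on the at most $2^nn^{kn}$ possible targets, uses $O(kn\log n)$ EQs, with no polynomial bound on time or hypothesis size.

## 6 Discussion and Conclusion

For $k\ge2$ and any constant noise rate in $(0,1/2)$, polynomial-time exact learning of DFAs takes $\widetilde\Theta(kn)$ counterexamples. This is achievable with a total number of queries within polylogarithmic factors of the classical noiseless bound.

The result has three limitations. First, the exponents are large: one run allows $O(kn\Lambda^{16}\lambda^{-28})$ EQs. The guarantee is asymptotic, and we make no claim about practical performance. Second, the analysis does not cover an EQ oracle that knows the noise on unqueried words. Third, errors must be independent, with rates determined by the state. Since $\mathcal M$ need not be minimal, rates determined by a second automaton are covered by taking the product. Arbitrary word-dependent or correlated errors are not covered.

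It remains open whether $O(kn\log n)$ EQs suffice in polynomial time.

## A Appendix

### A.1 Correctness and Convergence

We analyze a run whose parameters $n$ and $\lambda$ are valid for the target, for as long as its counterexamples have length at most $L$.

Consider the numbers of nodes, rounds and estimates, and the numbers of distinct prefixes and suffixes of queried words. The abort rule bounds each of them by a fixed polynomial in $k,n,L,1/\lambda,\Lambda$. Appendix A.2 verifies this, including the words queried in earlier runs. So for large enough $C$,
$$\text{each of these numbers is at most }\ \delta e^\Lambda/(20L).\tag{2}$$
We also take $C$ large enough that $\Lambda\ge2\log_2n+2$.

#### A.1.1 Soundness

A run returns only after the answer OK, so its output is correct. It remains to check that its hypotheses are legal.

**Lemma 1.** *After Step 1, iterating $\operatorname{next}$ from $x$ reaches $S$ within $|F|(|x|+1)$ steps. A DFA for $\mathcal H$ can be built in polynomial time.*

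*Proof.* Consider a step $uv\mapsto\pi(u)v$. If $\pi(u)\in F$, the next factorization has the same suffix and an older frontier node. If $\pi(u)\in S$, the new word lies in $S$ or factors with a proper suffix of $v$. No pair $(u,v)$ repeats, which proves the first statement.

Let $P$ be the set of prefixes of stop words. There are at most $|D|+|S|+|F||J|$ stop words, each of length at most $|S|+L$. So $P$ has polynomial size. Also $\varepsilon\in S\subseteq P$, since $\varepsilon$ has no eligible node.

If $z\notin P$, then for every $w$ the word $zw$ is not a stop word, and $\operatorname{next}(zw)=\operatorname{next}(z)w$. Therefore
$$\mathcal H(zw)=\mathcal H(\operatorname{next}(z)w).\tag{3}$$
Take $P$ as the state set, with initial state $\varepsilon$, and give state $z$ the label $\mathcal H(z)$. On a letter $c$, move from $z$ to the first word in $P$ among $zc,\operatorname{next}(zc),\dots$. By (3) and induction, the state $z$ reached on $x$ satisfies $\mathcal H(xw)=\mathcal H(zw)$ for all $w$. ∎

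#### A.1.2 Adaptively chosen tests

The teacher may steer the learner toward words whose noise it has seen, so we need a bound that holds for all tests at once. Call a word $t$ *exceptional* for $(T,p)$ if every word $tv$ with $v\in T$ has been queried and
$$|\langle p,G_t-\mu_t\rangle|>\tau.$$

**Lemma 2.** *With probability at least $1-e^{-\Lambda}$, throughout the run every test, stored or not, has fewer than $r$ exceptional words.*

*Proof.* Keep two lists without repetitions. Just before a new word is answered, append its unlisted prefixes to the first list and its unlisted suffixes to the second. By (2), only the first $e^\Lambda$ positions of each list are used.

Fix $B$ positions in each list and signs $e_1,\dots,e_B\in\{\pm1\}$. Let $t_i$ and $v_j$ be the words that come to occupy these positions. When a word $w$ is first queried, give it the coefficient
$$c_w=\sum_{(i,j):\,t_iv_j=w}e_j.$$
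All prefixes and suffixes of $w$ are already listed, so positions filled later contribute nothing. Thus $c_w$ is determined before $g(w)$ is revealed.

Let $X=\sum c_w(g(w)-\mu(w))$ and $V=\sum c_w^2$, summed over the distinct words queried so far. The noise on a new word is independent of the history. By Hoeffding's lemma, $\exp(\theta X-\theta^2V/2)$ is a nonnegative supermartingale. Taking $\theta=\tau/2$, the maximal inequality gives
$$\Pr[\text{at some time }X>\tau B^2\text{ and }V\le2B^2]\le e^{-\tau^2B^2/4}=e^{-4\Lambda B}.$$
There are at most $e^{2\Lambda B}2^B\le e^{3\Lambda B}$ choices of positions and signs. So with probability at least $1-e^{-\Lambda}$, none of these events occurs.

Suppose now that $(T,p)$ has $r=2B^2$ exceptional words. After negating $p$ if necessary, $B^2$ of them satisfy $\langle p,G_t-\mu_t\rangle>\tau$.

Call an ordered pair of distinct cells $(t,v),(t',v')$ a *collision* if $tv=t'v'$. In a collision $t\ne t'$, and $(t,v,v')$ determines $t'$. So these $B^2$ rows have at most $B^4$ collisions on $T$. A uniformly random set of $B$ rows retains each collision with probability at most $B^{-2}$. Hence some $B$ rows $t_1,\dots,t_B$ have at most $B^2$ collisions.

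Write $T=\{v_1,\dots,v_B\}$, and let $e_j$ be the sign of $\sum_i(g(t_iv_j)-\mu(t_iv_j))$. For this choice,
$$X\ge B\sum_i\langle p,G_{t_i}-\mu_{t_i}\rangle>\tau B^2.$$
Moreover, $V$ is at most the number of cells plus the number of collisions, so $V\le2B^2$. This is one of the excluded events. ∎

Lemmas 3 and 4 assume the conclusion of Lemma 2. Call a node *rogue* if it is exceptional for some stored test. Rogue nodes stay rogue. Two non-rogue nodes that reach the same state have scores within $2\tau$ on every stored test, so their distance is at most $1$.

**Lemma 3.** *Fewer than $32n$ tests are stored. Consequently, fewer than $32nr$ nodes are rogue.*

*Proof.* Suppose $32n$ tests are stored, and fix the sets $A,A'$ with which each passed. For the analysis only, mark each node independently with probability $1/(2r)$. A test *survives* if none of its exceptional nodes is marked and both of its sets contain a marked node.

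The sets $A,A'$ are disjoint, and each contains at least $r$ nodes that are not exceptional for this test. The survival probability is therefore at least $\frac12(1-e^{-1/2})^2>\frac1{16}$. Fix a marking with at least $2n$ survivors.

For each survivor, choose marked nodes $t\in A$ and $t'\in A'$, and join $\mathcal M[t]$ to $\mathcal M[t']$. This gives a multigraph with at most $n$ vertices and at least $2n$ edges. It has a cycle of length $c\le2\log_2n+2\le\Lambda$, counting loops and parallel edges as cycles. Indeed, repeatedly deleting vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three, where breadth-first search finds such a cycle.

Let $(T,p)$ be the *earliest* stored test on this cycle. Define a function on states by $\phi(\mathcal M[t])=\langle p,\mu_t\rangle$. No marked node is exceptional for this test, so every marked node $t$ has score within $\tau$ of $\phi(\mathcal M[t])$.

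Across this test's own edge, $\phi$ changes by at least $\alpha-2\tau$. Every other edge of the cycle comes from a later test. Its two nodes lay in the same set $U$, so they were at distance at most $2h$ when $(T,p)$ was already stored. Their scores on $(T,p)$ thus differ by at most $4h\tau$, and $\phi$ changes by at most $(4h+2)\tau$ across that edge. Going around the cycle,
$$\alpha\le2\tau+(c-1)(4h+2)\tau\le6\Lambda h\tau=\tfrac34\alpha,$$
a contradiction. ∎

**Lemma 4.** *At all times, $|S|\le3nK+2|W|$.*

*Proof.* Fix a time and a state. List the currently non-rogue nodes reaching that state as $y_1<y_2<\cdots$. Their pairwise distances have always been at most $1$. For $j\ge2K+1$, we have therefore always had $Z(y_j,y_j)\ge2K(1-\alpha)\ge K$. So $y_j$ is eligible for $y_{j+1}$ unless $y_j$ is retired.

Every expanded node is thus rogue, or retired, or among the first $2K+1$ nodes of its list, or the successor of a retired node in its list. Hence
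$$|S|\le32nr+n(2K+1)+2|W|\le3nK+2|W|.\qquad∎$$

#### A.1.3 Counterexamples and false claims

**Lemma 5.** *After $M$ complete rounds, at least $M/2-|S|$ false claims have been made.*

*Proof.* Fix a word $z$ selected in $c\ge1$ rounds. Write down the value $b_{i+1}$ from the first of these rounds, followed by the value $b_i$ from each of the $c$ rounds.

In each of these rounds after the first, $z\in\operatorname{dom}D$. So $i=m$, and $b_{i+1}=D(z)$ is the previously written value. The $c+1$ written values therefore alternate, and at least $\lfloor(c+1)/2\rfloor\ge c/2$ of them differ from $f(z)$.

An incorrect value $b_i$ has $i>0$, since $b_0$ is a true label. It is therefore a false target claim. If the initial value $b_{i+1}$ is incorrect, it is a false source claim unless $z\in S$. Summing over $z$ proves the lemma. ∎

Call an estimate $a(s,v)$ *accurate* if it is within $\alpha$ of $\sum_t\omega_{s,s}(t)g(tv)$. Conditional on $g$ and the history, Hoeffding's inequality shows that each estimate is inaccurate with probability at most $2e^{-\Lambda}$.

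**Lemma 6.** *Suppose all estimates so far are accurate. If a buffer is examined with current distribution $\omega=\omega_{y,s}$, then for every $v\in T$,*
$$\Big|a_v-\sum_t\omega(t)g(tv)\Big|\le7\alpha.$$

*Proof.* Let $s'$ be the cutoff when the claim on $v$ was made. Let $\omega_0$ and $\omega_1$ be the distributions $\omega_{s',s'}$ and $\omega_{y,s'}$ at that time. Then $d(y,s')\le1$, so the triangle inequality gives $\omega_1\ge(1-\alpha)^2\omega_0$ pointwise. Their total variation distance is at most $2\alpha$.

Since then, distances have not decreased and the cutoff has not moved to a younger node. So no unnormalized weight has increased. The level is unchanged, so the total weight is still at least $1-\alpha$ times its earlier value. Thus $\omega_1\ge(1-\alpha)\omega$ pointwise, and these two distributions are at distance at most $\alpha$.

The means of a $\pm1$-valued function under $\omega_0$ and $\omega$ therefore differ by at most $6\alpha$. The estimation error adds $\alpha$. ∎

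Call a node $y$ *strong* if it is not rogue and at least $3r$ retired non-rogue nodes reach $\mathcal M[y]$. Otherwise call it *weak*. For a buffer's owner, these terms refer to the start of the examination.

**Lemma 7.** *Assume the conclusions of Lemmas 2 and 6. Examining a buffer with a strong owner and at least $B/16$ false claims stores a test, unless a sampling event of probability at most $2e^{-\Lambda}$ occurs.*

*Proof.* Let $y$ be the owner, and put $\xi=\mu_y-a\in[-2,2]^T$. A false claim on $v$ gives $|\xi_v|\ge\lambda$. Hence
$$\langle\xi,\xi\rangle\ge\lambda^2/16=32\alpha.$$

*High scores.* Let $X$ be the set of retired non-rogue nodes reaching $\mathcal M[y]$. Then $|X|\ge3r$ and $X\subseteq U$. By Lemma 2, some node of $X$ is not exceptional for $(T,\xi/2)$. Let $t_0$ be the oldest such node, and put $p=(G_{t_0}-a)/2$. Since $\mu_{t_0}=\mu_y$,
$$\langle p,\xi\rangle=\langle G_{t_0}-\mu_y,\xi/2\rangle+\tfrac12\langle\xi,\xi\rangle\ge16\alpha-\tau.$$
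By Lemma 2 again, at least $2r$ nodes of $X$ are not exceptional for $(T,p)$. Their scores are at least
$$\langle p,\mu_y\rangle-\tau\ge\langle p,a\rangle+16\alpha-2\tau.\tag{4}$$

*Low scores.* By Lemma 6, the mean score $\bar\sigma$ under $\omega$ is at most $\langle p,a\rangle+7\alpha$. Let $\beta$ be the $\omega$-mass of the nodes with score at most $\bar\sigma+\alpha$. Scores lie in $[-1,1]$, so $\bar\sigma\ge-\beta+(1-\beta)(\bar\sigma+\alpha)$. This gives $\beta\ge\alpha/3$.

The nodes with $d(y,t)>h$ have total unnormalized weight at most $e^\Lambda e^{-\alpha h}=1$. By (1), their $\omega$-mass is at most $2/K\le\alpha/12$. Hence the set
$$X'=\{t:\ d(y,t)\le h,\ \ \sigma(t)\le\langle p,a\rangle+8\alpha\}$$
has $\omega$-mass at least $\alpha/4$.

The choice of $t_0$, and hence $X'$, depends only on $g$ and the history. Conditional on these, the sample contains at least $K\alpha/8=4r$ nodes of $X'$ in expectation, and its expected size is $K/2$. By Chernoff's bounds, except with probability $e^{-r/2}+e^{-K/6}\le2e^{-\Lambda}$, it has at most $K$ nodes and at least $2r$ of them lie in $X'$.

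Comparing these nodes with (4) gives a gap of at least $8\alpha-2\tau\ge\alpha$. So $(T,p)$ passes. ∎

#### A.1.4 Finite convergence with high probability

**Theorem 3 (Convergence of a run).** *A run with valid $n$ and $\lambda$ aborts with probability at most $\delta/(2L)$.*

*Proof.* A run makes at most $2R$ claims, so it examines at most $2R/B=32I$ buffers. Consider the following events.

1. The conclusion of Lemma 2 holds, every estimate is accurate, and no sampling failure from Lemma 7 occurs.
2. At most $2nK$ nodes are retired.
3. If at least $I$ examinations have weak owners, then more than $35nr$ of the first $I$ such examinations retire their owner.

Each retirement uses a fresh coin. Among $32I$ coins, the expected number of successes is $nK$, so event 2 fails with probability at most $e^{-nK/3}$. Among $I$ coins it is $nK/32\ge512nr$, so event 3 fails with probability at most $e^{-64nr}$. Both bounds are at most $e^{-\Lambda}$. By (2), the total failure probability is at most
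$$3e^{-\Lambda}+4e^{-\Lambda}\cdot\frac{\delta e^\Lambda}{20L}\le\frac\delta{2L}.$$

Assume all three events hold. Lemma 3 rules out an abort caused by tests. Lemma 4 gives $|S|\le7nK$, which rules out an abort caused by $S$. Suppose that $R$ rounds are completed.

*There are at most $I$ buffers.* There are at most $1+7knK\le8knK$ nodes and two roles. Since $1\le Z\le e^\Lambda$ for every claim, there are at most $h+1\le2h$ levels. The product is $I$.

*Fewer than $I$ examinations have weak owners.* An owner is unretired when its buffer is examined: Step 1 removes retired nodes from the frontier, and retired nodes are ineligible. So different successful coins retire different nodes. Consider the nodes retired while weak. Fewer than $32nr$ of them are rogue at the end. Among the others, each state contributes at most $3r$, because after $3r$ such retirements every non-rogue node reaching that state is strong. The total is at most $35nr$, and event 3 gives the assertion.

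Now count the false claims by what happened to them.

| Fate of the claim | Upper bound |
|---|---|
| Dropped (at most one per examination) | $32I\le IB$ |
| Still in a buffer | $IB$ |
| In an examined buffer with fewer than $B/16$ false claims | $32I\cdot B/16=2IB$ |
| In an examined buffer with a weak owner | $IB$ |
| In any other examined buffer (Lemmas 7 and 3) | $32nB\le IB$ |

There are at most $6IB$ false claims. Lemma 5 gives at least $R/2-|S|\ge7IB$, a contradiction. ∎

### A.2 Complexity Analysis

**Cost of one run.** The following bounds come from the abort rule, so they hold even when the parameters are invalid. We have $B=O(\Lambda^5\lambda^{-8})$ and $K=O(\Lambda^{10}\lambda^{-18})$. The number of EQs is at most
$$R=O(kn\Lambda^{16}\lambda^{-28}).$$
MQs have three sources.

- *Stored tests.* Scoring $O(knK)$ nodes on $O(n)$ tests costs $O(kn^2KB)$.
- *Estimates.* By Lemma 1, each binary search needs $O(\log(knKL))=O(\Lambda)$ estimates. Each of the at most $R$ pairs in $J$ is estimated at most once between consecutive stored tests. The cost is $O(R(\Lambda+n)\Lambda/\alpha^2)$.
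- *Examinations.* After Step 1 we have $W\subseteq S$, so $|U|\le9nK$. The at most $2R/B$ examinations cost $O(RnK)$ in total.

The sum is $O(kn^2\Lambda^{26}\lambda^{-46})$. Each queried word is a node followed by a suffix of a counterexample, so its length is at most $8nK+L$.

Weights and probabilities are rationals of polynomial bit length, since $d\le1/\tau$. Whether a test passes is decided by sorting its scores. Together with Lemma 1, this gives polynomial running time.

**Unknown parameters.** DEFER proceeds in stages $j=0,1,2,\dots$. In stage $j$, for each integer $0\le b\le j/28$, it performs a run with
$$\hat n=2^{j-28b},\qquad\hat\lambda=2^{-b},$$
and the current length guess $\hat L$, initially $1$. If a counterexample is longer than $\hat L$, it raises $\hat L$ to the least sufficient power of two and restarts that run. If a run aborts, it moves to the next one.

Through stage $j$ there are at most $(j+1)^2+\log_2\hat L$ runs. Each uses $O(k2^j\Lambda_j^{16})$ EQs and $O(k4^j\Lambda_j^{26})$ MQs, where $\Lambda_j=\lceil C\ln(2k2^j\hat L/\delta)\rceil$. For the current run, $2^j=\hat n\hat\lambda^{-28}$ and $\Lambda_j\le28\Lambda$. The total length of all words queried so far is therefore bounded by a fixed polynomial in the current run's parameters. This justifies (2).

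The lists in Lemma 2 start at the beginning of the whole execution, so that lemma also covers noise revealed in earlier runs. All other probability bounds use fresh coins.

**Proof of Theorem 1.** Let $b^*=\lceil\log_2(1/\lambda)\rceil$ and $j^*=\lceil\log_2n\rceil+28b^*$. The run indexed by $(j^*,b^*)$ has valid $\hat n$ and $\hat\lambda$, and it is started at most once for each value of $\hat L$. By Theorem 3, the probability that it ever aborts is at most
$$\sum_{\hat L\in\{1,2,4,\dots\}}\frac\delta{2\hat L}=\delta.$$
Otherwise DEFER receives OK by stage $j^*$ and returns the minimal DFA. Since $2^{j^*}=O(n\lambda^{-28})$ and $\hat L\le2L$, summing over the runs gives
$$\#\mathrm{EQ}=\widetilde O(kn\lambda^{-28}),\qquad\#\mathrm{MQ}=\widetilde O(kn^2\lambda^{-56}),$$
and polynomial total time. ∎
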